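# Symmetry bounds breaches: Short proofs for simulatable auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulatable auditor decides whether to answer a query without looking at the private data, so its denials reveal nothing. Kenthapadi, Mishra and Nissim constructed such auditors for `sum` and `max` queries. We give short proofs of both results. Their `sum` auditor assumes independent entries from a public logconcave distribution and a routine that samples the posterior approximately. Under the same assumptions, we prove that it is $(\lambda,\delta,\beta,T)$-private using one second-moment estimate and one symmetry argument, with no Chernoff bounds and no amplification. The proof shows that $\lceil 5T/\delta\rceil$ trials per query suffice, in place of $O(\frac T\delta\log\frac T\delta)$. For `max` queries on unrestricted real data under classical compromise, we show that their auditor's decision amounts to two equality tests, computable in linear time.

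*Keywords:* Auditing, Simulatability, Exchangeability

> "*Simplify, simplify.*"
> [Henry David Thoreau]

## 1. Introduction

Let $X=(x_1,\dots,x_n)$ be a vector of private real numbers. An attacker asks for sums or maxima over subsets of the entries, and an auditor must answer each query exactly or deny it. Kenthapadi, Mishra and Nissim [9,10], henceforth KMN, showed that a denial which depends on $X$ can itself disclose entries. Their remedy is to base the decision only on what the attacker already knows.

The main theorem of [10], Theorem 7.3, says that this can be done for `sum` queries while keeping the attacker's beliefs about each entry nearly unchanged. The auditor draws $m$ imaginary data sets from the posterior distribution and tests whether answering would be unsafe on each of them. It denies the query if too many tests fail. The proof estimates the probability $p$ that the true answer is unsafe, and treats large and small $p$ separately.

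A small example shows that $p$ need not be estimated. Suppose that sampling and testing are exact, and that one failure causes a denial. Given what the attacker knows, the true data set and the $m$ imaginary ones are independent and identically distributed. A breach requires the true one to be the *only* unsafe one among the $m+1$. By symmetry this has probability at most $1/(m+1)$, whatever $p$ is. We show that the same reasoning handles the actual algorithm, with its threshold, its approximate sampler and its fallible test.

### 1.1. Contributions

Our first contribution is a proof of [10, Theorem 7.3] for the same algorithm, under the same assumptions: independent entries, a public logconcave prior and an approximate posterior sampler (Theorem 6.2). The original argument has four steps:

1. reduce all intervals to finitely many cells;
2. analyze the safety test with a hybrid argument and Chernoff bounds;
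3. amplify the test, and from then on treat it as infallible;
4. split into cases according to $p$, and apply another Chernoff bound.

We keep step 1 and include its proof. Step 4 becomes a symmetry count. That count only needs the test to catch an unsafe answer with probability $4/5$. Hence step 3 disappears, and step 2 becomes one second-moment estimate. The test's errors are included in the final bound, and a logarithmic factor is saved in the number of trials.

Our second contribution concerns the other construction in [10], the `max` auditor for unrestricted real data (Theorems 5.1 and 5.7 there). One formula describes both the possible answers and the harmless answers to a new query. It replaces the case analyses in Lemmas 5.4–5.6 of [10], and it removes the factor $\log t$ from the running time on the $t$th query (Theorem 4.1).

The proofs of these theorems use no lemma of [10]. As in that paper, the sampler is a given subroutine.

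### 1.2. Overview of the paper

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 treats `max` queries. Section 5 recalls probabilistic compromise, and Section 6 proves the main theorem. Sections 5 and 6 can be read without Section 4.

## 2. Related work

### 2.1. Online auditing

Dobkin, Jones and Lipton [5] protect sums by limiting the size, overlap and number of queries. Chin [4] studies `sum`, `max` and `min` queries. The closest work to ours is [10] and its conference version [9]. The model, the privacy definition, the `sum` auditor and the reduction to cells all come from there. So does the idea of comparing an interval of possible `max` answers with an interval of harmless ones. KMN locate these intervals by binary search, whereas we write down their endpoints.

Nabar et al. [14] extend KMN's approach to `max` and `min` queries and begin the study of utility. Lu et al. [13] take a different route, in which the auditor computes what each denial leaks and accounts for it later.

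### 2.2. Offline auditing

An offline auditor checks whether answers already given have disclosed an entry. Kleinberg, Papadimitriou and Raghavan [11] characterize disclosure by `max` queries in terms of extreme elements. Lemma 4.2 combines their criterion with the consistency criterion of [10, Lemma 5.3], and we prove it for completeness.

### 2.3. Monte Carlo tests

The symmetry between a real observation and simulated copies of it is the classical justification of Monte Carlo tests, due to Dwass [6] and Barnard [2]. Besag and Clifford [3] carried it over to Markov chain sampling. See Howes [8] for a survey, and Barber and Ramdas [1] for recent guarantees without joint exchangeability. Lemma 6.3 is a special case of the classical argument (compare [8, Proposition 2.3]). Our contribution is its application to the auditor, and we are not aware of an earlier one.

## 3. Simulatable auditing

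A *query* is a nonempty set $q\subseteq[n]$. Its answer is $\max_{j\in q}x_j$ in Section 4, and $\mathtt{sum}_X(q)=\sum_{j\in q}x_j$ afterwards. The *history* $h$ is the list of the answered queries $q_k$ with their answers $a_k$. We write $h+(q,a)$ for the history extended by one pair.

**Definition 3.1.** An auditor is *simulatable* if its decision to answer or deny is a function of the history, the new query, public parameters and fresh random coins.

An attacker can reproduce the distribution of such a decision exactly, by running the same code. This implies simulatability in the sense of [10, Section 4.1]. Both auditors below satisfy Definition 3.1 by inspection, since neither decision procedure receives $X$.

## 4. Simulatable `max` auditing, classical compromise

In this section $X$ is any point of $\mathbb R^n$, and entries may be equal. A history is *consistent* if some data set produces it. A consistent history is *compromised* if some entry has the same value in every data set that produces it. KMN's rule is:

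> Deny $q$ if and only if $h+(q,a)$ is consistent and compromised for some real $a$.

Under this rule the actual history always remains consistent and uncompromised. Denials rule out no further data sets, since they are functions of the history and the query. The task is to evaluate the rule efficiently.

### 4.1. The algorithm

Define the *upper bounds* and the *extreme sets* of a history by
$$u_j=\min\{a_k: j\in q_k\},\qquad E_k=\{j\in q_k: u_j=a_k\},$$
with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$. For a new query $q$ and $r\in\{1,2\}$, put
$$L_r=\max\{a_k: |E_k\setminus q|<r\},\qquad U_r=\text{the $r$th largest of }(u_j)_{j\in q}.$$
Repeated values count separately, and $U_2=-\infty$ if $|q|=1$.

**Algorithm 1** (`max` auditor). Answer $q$ if $L_1=L_2$ and $U_1=U_2$. Otherwise deny it.

**Theorem 4.1.** *For real data without range restrictions, Algorithm 1 is a simulatable auditor that implements KMN's rule. It takes time $O(|q|+\sum_k|q_k|)$, with comparisons and array accesses at unit cost.*

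Both consistency and compromise are determined by the *width* $w(h)=\min_k|E_k|$.

**Lemma 4.2.** (See [11,10].) *A history is consistent if and only if $w\ge1$. It is consistent and uncompromised if and only if $w\ge2$.*

**Proof.** A data set $x$ produces the history exactly when $x\le u$ and each $E_k$ contains an index $j$ with $x_j=u_j$. This is impossible if $w=0$. If $w\ge1$, it holds for $x=u$, with infinite entries replaced by $0$. If some $E_k=\{j\}$, then $x_j=a_k$ is forced. If $w\ge2$, any single entry of the data set just constructed can be lowered without changing an answer. □

**Lemma 4.3.** *Let $w(h)\ge2$ and $r\in\{1,2\}$. Then*
$$w\bigl(h+(q,a)\bigr)\ge r\iff L_r\le a\le U_r .$$

**Proof.** Appending $(q,a)$ replaces $u_j$ by $\min(u_j,a)$ for $j\in q$. The extreme set of $q$ is therefore $\{j\in q:u_j\ge a\}$, which has at least $r$ elements exactly when $a\le U_r$. An old set $E_k$ is unchanged if $a\ge a_k$, and becomes $E_k\setminus q$ if $a<a_k$. So all old sets keep at least $r$ elements exactly when $a\ge L_r$. □

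**Proof of Theorem 4.1.** By the two lemmas, the consistent answers are the real numbers in $[L_1,U_1]$, and those that leave the history uncompromised are the real numbers in $[L_2,U_2]$. The rule answers $q$ exactly when these two sets coincide. The first contains the true answer and so is nonempty. Hence they coincide exactly when the endpoints agree. A constant number of passes over the queries computes the relevant $u_j$, the numbers $|E_k\setminus q|$ and the four endpoints. □

### 4.2. Recovering the two auditors of KMN

Algorithm 1 of [10] applies the rule to a finite list of candidate answers. The list includes the answers of all earlier queries that meet $q$, a number below them and a number above them. (If there are no such queries, any one number serves.) Every finite $L_r$ or $U_r$ is one of these earlier answers. If $L_1<L_2$, a compromising candidate is $L_1$, or the lowest candidate when $L_1=-\infty$. If $U_2<U_1$, one is $U_1$, or the highest candidate when $U_1=+\infty$. So the list suffices. It has $O(t)$ members on the $t$th query, each checked in linear time, which proves Theorem 5.1 of [10].

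Algorithm 2 of [10] makes the same comparison by binary search on four conditions. By the proof of Lemma 4.3, these are $a<L_1$, $a>U_1$, $a<L_2$ and $a>U_2$.[^1] Each is monotone in $a$, so $O(\log t)$ linear-time checks suffice. This proves Theorem 5.7 of [10].

[^1]: The last two conditions are stated in [10] in terms of a uniquely determined entry. To give them a meaning for inconsistent answers as well, we read them as saying that an old extreme set, respectively the new one, has at most one element.

## 5. Probabilistic compromise

### 5.1. Privacy definition

From now on the entries are drawn independently from a public distribution $\mathcal H$ with a logconcave density, and $\mathcal D=\mathcal H^n$. Let $\mathcal D_h$ be $\mathcal D$ conditioned on the equations in $h$. Its density is the normalized restriction of the density of $\mathcal D$ to an affine subspace. Almost surely $\mathcal D_h$ is well defined and puts every entry in the interior of the support of $\mathcal H$. We disregard the null set of other histories.

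Fix $\lambda>0$, $\beta\in(0,1]$, $\delta\in(0,1)$ and an integer $T\ge1$.

**Definition 5.1** ([10]). A history $h$ is *safe* if
$$\frac1{1+\lambda}\le\frac{\mathcal D_h(x_i\in J)}{\mathcal H(J)}\le1+\lambda$$
for every $i$ and every interval $J$ with $\mathcal H(J)\ge\beta$. An auditor is *$(\lambda,\delta,\beta,T)$-private* if, for $X\sim\mathcal D$ and every attacker posing at most $T$ adaptive queries, the probability that the history ever becomes unsafe is at most $\delta$.

The attacker's coins are independent of $X$. Let the *record* consist of these coins, together with the auditor's coins and replies in all completed rounds.

**Lemma 5.1.** *For a simulatable auditor, the law of $X$ given the record is $\mathcal D_h$, where $h$ is the current history.*

**Proof.** This holds initially by independence. In each round, the query and the decision are functions of the record and of fresh coins. Adding those coins to the record does not change the conditional law of $X$, and a denial adds nothing more. An answer adds the value $a$ of the sum over an already determined set $q$, which turns $\mathcal D_h$ into $\mathcal D_{h+(q,a)}$. □

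### 5.2. From intervals to cells

As in [10], choose an integer $c>1+2/\lambda$, and define $\ell$ and $\tilde\lambda>0$ by
$$\ell=\lceil c/\beta\rceil,\qquad 1+\tilde\lambda=(1+\lambda)\,\frac{c-1}{c+1}.$$
Let $F$ be the distribution function of $\mathcal H$. It is continuous and strictly increasing on the interior of the support. Divide that interior into the $\ell$ *cells* $\{x: j-1<\ell F(x)\le j\}$, each of prior mass $1/\ell$. For $\mu>0$, write $W_\mu=[\frac1{1+\mu},\,1+\mu]$.

The next lemma and its argument are those of [10, Lemma 6.1].

**Lemma 5.2.** *If $\ell\,\mathcal D_h(x_i\in I)\in W_{\tilde\lambda}$ for every $i$ and every cell $I$, then $h$ is safe.*

**Proof.** Let $\mathcal H(J)\ge\beta$. In the coordinate $\ell F(x)$, the interval $J$ has length at least $c$, so it contains some $(y,y+c)$. It therefore contains the cell $(j-1,j]$ for each of the $c-1$ integers $j\in[y+1,y+c)$. Let $d\ge c-1$ be the number of cells inside $J$. At most two other cells meet $J$, so
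$$d\le\ell\,\mathcal H(J)\le d+2,\qquad \frac d{1+\tilde\lambda}\le\ell\,\mathcal D_h(x_i\in J)\le(d+2)(1+\tilde\lambda).$$
The ratio of the two masses, in either order, is thus at most $(1+\tilde\lambda)\frac{d+2}d\le(1+\tilde\lambda)\frac{c+1}{c-1}=1+\lambda$. □

## 6. Simulatable `sum` auditing, probabilistic compromise

The auditor has two layers. An inner test inspects one hypothetical history, and an outer loop runs this test on many imaginary answers. The idea is that an unsafe true answer would probably have failed the test as well. It would then be one of a few failures among $m+1$ trials, and symmetry makes that unlikely.

### 6.1. Sampling

Like KMN, we assume a routine $\mathit{Sample}(\mathcal G,\epsilon)$ for the posteriors $\mathcal G=\mathcal D_h$. It uses fresh coins and has no access to $X$. It returns a point whose law is within total variation distance $\epsilon$ of $\mathcal G$. Different calls are independent, but need not have the same law.

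The posteriors are logconcave, and KMN implement this routine with the sampler of Lovász and Vempala [12]. Only the running time depends on the implementation.

### 6.2. Testing a history

Choose $\lambda'\in(0,\tilde\lambda)$, an integer $N$ and an accuracy $\epsilon_0>0$ such that
$$N\ge\frac{5\ell^2}{2g^2},\qquad \epsilon_0\le\frac1{2N},\qquad\text{where } g=\frac1{1+\lambda'}-\frac1{1+\tilde\lambda}. \tag{1}$$

**Algorithm 2** (SAFE; Algorithm 3 of [10]). On input $h$:

1. For each $i$ and each cell $I$, call $\mathit{Sample}(\mathcal D_h,\epsilon_0)$ $N$ times. Let $\hat\pi$ be the fraction of these samples with $x_i\in I$.
2. Accept if $\ell\hat\pi\in W_{\lambda'}$ for every pair $(i,I)$. Otherwise reject.

If $\mathcal D_h$ is undefined, the output may be arbitrary.

KMN's parameters are $\lambda'=\tilde\lambda/3$, $\epsilon_0=\eta/(2N)$ and, up to rounding upward,
$$N=\frac{9\ell^2\ln(2/\eta)}{\tilde\lambda^2}\,(1+\tilde\lambda/3)^2\max\{(1+\tilde\lambda)^2,(3+\tilde\lambda/3)^2\}.$$
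Here $g=\frac{2\tilde\lambda/3}{(1+\tilde\lambda/3)(1+\tilde\lambda)}$, so $N\ge4\ln(2/\eta)\,\ell^2/g^2$. Since $4\ln2>5/2$, these parameters satisfy (1) for every $\eta\in(0,1]$.

**Lemma 6.1.** *SAFE rejects an unsafe history with probability at least $4/5$.*

**Proof.** By Lemma 5.2, some $\pi=\mathcal D_h(x_i\in I)$ has $\ell\pi\notin W_{\tilde\lambda}$. The two gaps between the ends of $W_{\lambda'}$ and those of $W_{\tilde\lambda}$ are $g$ and $\tilde\lambda-\lambda'\ge g$. So acceptance requires $|\hat\pi-\pi|\ge g/\ell$ for this pair $(i,I)$. The estimate $\hat\pi$ has variance at most $1/(4N)$ and bias at most $\epsilon_0$. Markov's inequality and (1) give
$$\Pr[\text{accept}]\le\frac{\ell^2}{g^2}\,\mathbb E(\hat\pi-\pi)^2\le\frac{\ell^2}{g^2}\Bigl(\frac1{4N}+\epsilon_0^2\Bigr)\le\frac{\ell^2}{2Ng^2}\le\frac15.\qquad\square$$

### 6.3. The auditor

Let $\theta=\delta/(2T)$ and $\epsilon=\delta/(10T)$.

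**Algorithm 3** (`sum` auditor; Algorithm 4 of [10]). On input $h$ and $q$:

1. Run $m$ independent trials. Each trial draws $X'\leftarrow\mathit{Sample}(\mathcal D_h,\epsilon)$, and *fails* if SAFE rejects $h+(q,\mathtt{sum}_{X'}(q))$.
2. Deny $q$ if more than $\theta m$ trials fail. Otherwise answer it.

**Theorem 6.2.** *Assume the prior of Section 5.1, the sampler of Section 6.1, and parameters satisfying (1). For every $m\ge5T/\delta$, Algorithm 3 is a $(\lambda,\delta,\beta,T)$-private simulatable auditor.*

KMN take $m$ of order $\frac T\delta\log\frac T\delta$ and leave the constant unspecified. With that constant chosen large enough, their Theorem 7.3 is a special case. The proof rests on the following count.

**Lemma 6.3.** *Suppose that $m$ independent trials each fail with probability at least $r$. Then for every real $k\ge0$,*
$$r\cdot\Pr[\text{at most $k$ trials fail}]\le\frac{k+1}{m+1}.$$

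**Proof.** Assume $r>0$, as otherwise there is nothing to prove. Lowering each failure probability to exactly $r$ can only increase the left side, so do this, and add one more independent trial of the same kind. Mark a trial if it fails and at most $k$ of the other $m$ fail. At most $k+1$ trials can be marked. Each of the $m+1$ trials is marked with probability equal to the left side. Now take expectations. □

**Proof of Theorem 6.2.** Simulatability is immediate. For privacy, fix a round and condition on the record at its start. This fixes $h$ and $q$, and $X\sim\mathcal D_h$ by Lemma 5.1. Call a data set $x$ *bad* if $h+(q,\mathtt{sum}_x(q))$ is unsafe. Let $p$ be the probability that $X$ is bad, and let $\alpha$ be the probability that $q$ is answered. The decision depends only on fresh coins, so an unsafe answer is released with probability $p\alpha$.

Each trial draws a bad data set with probability at least $p-\epsilon$. By Lemma 6.1, it therefore fails with probability at least $\frac45(p-\epsilon)$. Lemma 6.3 with $k=\theta m$ gives
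$$\frac45(p-\epsilon)\,\alpha\le\frac{\theta m+1}{m+1}\le\theta+\frac1m .$$
Consequently
$$\frac45\,p\alpha\le\theta+\frac1m+\epsilon\le\Bigl(\frac12+\frac15+\frac1{10}\Bigr)\frac\delta T=\frac45\cdot\frac\delta T .$$
So each round releases an unsafe answer with probability at most $\delta/T$. The empty history is safe, and denials leave the history unchanged. A union bound over the $T$ rounds completes the proof. □

The proof uses SAFE only through Lemma 6.1. It therefore also covers the amplified test of [10], which takes a majority vote over independent runs.

### 6.4. Running time and utility

Each query costs $m(1+n\ell N)$ calls to the sampler. Taking $m=\lceil5T/\delta\rceil$ removes the factor $\log(T/\delta)$ from the bound in [10, Section 7.4].

Theorem 6.2, like the theorem it reproves, concerns privacy alone. With KMN's parameters the algorithm is theirs and answers just as often. Smaller values of $m$ or $N$ may cause more needless denials.

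**Remark.** Lemma 7.2 of [10] also shows that SAFE accepts histories that are safe with a margin. Privacy does not require this, but both parts of that lemma follow quickly from the proof of Lemma 6.1.

Use KMN's parameters and put $\Delta=2\sqrt{\ln(2/\eta)/N}$. The two terms of the maximum defining $N$ ensure that the ends of $W_{\tilde\lambda/3}$ are at least $\ell\Delta$ away from those of $W_{\tilde\lambda}$ and of $W_{\tilde\lambda/9}$, respectively. Hoeffding's inequality [7] states that a mean of $N$ independent $[0,1]$-valued variables deviates from its expectation by at least $s$ with probability at most $2e^{-2Ns^2}$. The bias is at most $\epsilon_0\le\Delta/2$, so taking $s=\Delta/2$ gives
$$\Pr[\,|\hat\pi-\pi|\ge\Delta\,]\le\eta^2/2\le\eta$$
for each pair $(i,I)$. Thus an unsafe history is rejected with probability at least $1-\eta$. A history with $\ell\pi\in W_{\tilde\lambda/9}$ for all pairs is accepted with probability at least $1-n\ell\eta$.

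## 7. Conclusions and future directions

Both of KMN's constructions have short explanations. A `max` query is safe to answer exactly when two explicit intervals coincide. The `sum` auditor is private because the true data set is statistically almost interchangeable with the auditor's own samples.

The proof of Theorem 6.2 uses little about sums. Its inequality applies to other query classes whenever the posterior can be sampled and unsafe histories can be detected with probability $4/5$. It still depends on a correct public prior, and the nested sampling remains expensive. It would be interesting to know whether the inner and outer layers can share samples, and how many queries the auditor answers for natural priors.
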